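\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Supports of multivariate copulas up to diffeomorphisms of the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identify opposite faces of the unit cube, so that the support of a $k$-copula lies in the torus $\T^k$, and let $1\le n<k$. We prove that every nonempty compact set of local Hausdorff dimension greater than $n$ is carried by a $C^\infty$ diffeomorphism of $\T^k$ onto the support of a copula in which any $n$ variables are independent and determine the others. This is a converse to the necessary condition of Ruankong and Sumetkijakan that the local dimension be at least $n$. It can fail in dimension exactly $n$. Up to homeomorphisms of $\T^k$, the supports of such copulas are precisely the nonempty compact sets without isolated points.
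\end{abstract}

\end{frontmatter}

\section{Introduction}

It is an old problem to describe the supports of doubly stochastic measures, and especially of the extreme ones (see, for example, \cite{HW,Losert,SS}). Duality decides in principle whether a given closed set carries a measure with uniform marginals \cite{Kellerer,Strassen}, and there are explicit answers for special sets such as planar convex sets \cite{CW}. These criteria say little about which shapes a support can have.

Ruankong and Sumetkijakan \cite{RS} found geometric restrictions by means of essential closures. They showed that every support is $1$-essentially closed. If $n$ of the variables have a joint law equivalent to Lebesgue measure and determine the others, they showed that the support is $n$-essentially closed, and so has local Hausdorff dimension at least $n$. Such local conditions cannot be sufficient as they stand, since a set may simply be in the wrong position. The question left open is whether anything other than position stands in the way.

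We show that, above the critical dimension, nothing does. Identify opposite faces of the cube, and let $1\le n<k$. Let $K\subseteq\T^k$ be a nonempty compact set whose nonempty relatively open subsets all have dimension greater than $n$. Theorem \ref{main} gives a $C^\infty$ diffeomorphism $\Phi$ of $\T^k$ such that $\Phi(K)$ is exactly the support of a copula in which \emph{any} $n$ variables are independent and determine the others. No regularity of $K$ is assumed. For $k=2$, this says that every nonempty compact set of local dimension greater than $1$ is a smooth distortion, on the torus, of the support of an extreme doubly stochastic measure. We deduce a classification of these supports up to homeomorphism and, away from dimension exactly $n$, up to diffeomorphism. In dimension exactly $n$ both behaviors occur, and we do not classify that case.

The closest earlier results build particular supports by iterated function systems. Fredricks, Nelsen and Rodr\'iguez-Lallena \cite{FNR} realized every dimension in $(1,2)$ for $k=2$; see \cite{TF} for higher dimensions. For $n=k-1\ge2$, Dietrich, Fern\'andez S\'anchez and Trutschnig \cite{DFT} realized a dense set of dimensions in $[k-1,k]$, and gave self-similar examples with complete dependence in each direction. Here the set is given in advance. As a by-product, we get every dimension in $[n,k]$, with complete dependence, for all $n<k$. Another by-product is that every Borel subset of $\R^k$ of dimension greater than $n$ can be mapped onto $[0,1]^n$ by a $C^\infty$ map. Keleti, M\'ath\'e and Zindulka \cite{KMZ} proved this with Lipschitz maps, in general compact metric spaces.

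We translate small pieces of $K$ at random on a sequence of scales, and correct the marginals exactly at each scale. The correction rests on an $L^1$ inequality for sums of functions of $n$ variables (Proposition \ref{correct}). Several ideas are borrowed. The pieces come from the proof of the Marstrand--Mattila projection theorem \cite{Mattila}. The random construction is in the spirit of spatially independent martingales \cite{ShSu}. Complete dependence is forced by fast oscillations, as in convex integration \cite{MS}. The induction behind the $L^1$ inequality resembles arguments for high-dimensional expanders \cite{EK}.

Section 2 fixes the terminology. In Section 3 we state three auxiliary propositions and derive the main results from them. The three propositions are proved in Section 4.

\section{Preliminaries}

\subsection{Copulas on the torus}

Throughout, $1\le n<k$ are integers, $\T=\R/\mathbb{Z}$, and $\I$ is the family of $n$-element subsets of $\{1,\dots,k\}$. We write $x_I=\pi_I(x)$ for the coordinates of $x$ with indices in $I$, and $\lambda$ for Lebesgue measure on a torus of any dimension. Integrals are taken with respect to $\lambda$ unless another measure is shown. Diffeomorphisms are of class $C^\infty$.

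A $k$-copula $C$ is the joint distribution function of $k$ random variables that are uniform on $[0,1]$. Their joint law $V_C$ gives no mass to the boundary of the cube. Hence copulas correspond bijectively to probability measures on $\T^k$ with uniform one-dimensional marginals. By $\supp C$ we mean the support of $V_C$ in $\T^k$. The usual support in $[0,1]^k$ is the closure of $\supp C\cap(0,1)^k$, and the two sets have the same Hausdorff dimension.

\begin{defn}
A $k$-copula is \emph{$n$-independent} if any $n$ of its variables are independent. It is \emph{$n$-Latin} if, in addition, for every $I\in\I$ the whole random vector is almost surely a Borel function of the variables indexed by $I$.
\end{defn}

For $k=3$ and $n=2$ this is a continuous analogue of a Latin square. For $k=2$ and $n=1$ it is mutual complete dependence. An $n$-Latin copula is a bipartite dependence copula in the sense of \cite{RS}, simultaneously for every choice of $n$ determining variables.

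\begin{rem}
An $n$-Latin copula is an extreme point of the set of $n$-independent copulas. Indeed, $V_C$ is concentrated on a graph over $x_I$, and a measure on that graph is determined by its $I$-marginal.
\end{rem}

\subsection{Essential closedness and local dimension}

\begin{defn}
Let $K\subseteq\T^k$ be compact. A \emph{portion} of $K$ is a nonempty relatively open subset. The set $K$ has \emph{local dimension} greater than $n$ (at least $n$) if every portion has Hausdorff dimension greater than $n$ (at least $n$). Following \cite{RS}, $K$ is \emph{$n$-essentially closed} if every portion $G$ satisfies $\lambda(\pi_I(G))>0$ for some $I\in\I$.
\end{defn}

We recall the argument of \cite{RS} for the necessary conditions. If $C$ is $n$-independent and $G$ is a portion of $\supp C$, then $\lambda(\pi_I(G))\ge V_C(G)>0$. So $\supp C$ is $n$-essentially closed. Since projections do not increase dimension, an $n$-essentially closed set has local dimension at least $n$.

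We also use Frostman's lemma \cite[Chapter 8]{Mattila}: a Borel set of dimension greater than $s$ contains the compact support of a nonzero measure $\tau$ with
\begin{equation}\label{frost}
\tau(Q)\le(\diam Q)^s\quad\text{for all Borel sets }Q.
\end{equation}

\section{Clusters and the main results}

\subsection{Marginal norms and clusters}

Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $k$ and $n$ unless we say otherwise. For $L\subseteq\{1,\dots,k\}$, let $E_Lf$ be the function of $x_L$ obtained from $f$ by integrating out the other coordinates. Expectation over random choices is written $\EE$.

\begin{defn}
For a finite measure $\mu$ on $\T^k$, let $[\mu]$ be the least $b\in[0,\infty]$ such that $(\pi_I)_*\mu\le b\lambda$ for all $I\in\I$. For a bounded Borel function $f$, put
\[
[f]=\max_{I\in\I}\big\|E_I|f|\big\|_\infty,\qquad
\|f\|_*=\max_{I,J\in\I}\ \sup_{\|g\|_2,\|h\|_2\le1}\Big|\int g(x_I)h(x_J)f(x)\Big|.
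\]
\end{defn}

Taking $I=J$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{norms}
\|E_If\|_\infty\le\|f\|_*\le[f]\le\|f\|_\infty\qquad(I\in\I).
\end{equation}
Both $[\,\cdot\,]$ and $\|\cdot\|_*$ are translation invariant, so convolution with a probability density does not increase them.

The first proposition says that small errors in the marginals can be removed exactly by reweighting a density $m$, however sparse its support may be.

\begin{prop}\label{correct}
There is $\varepsilon_*\in(0,1)$, depending only on $k$ and $n$, with the following property. Let $m\ge0$ and $p$ be bounded Borel functions with $\|m-1\|_*\le\varepsilon_*$ and $\|E_Ip-1\|_\infty\le\delta$ for all $I\in\I$. Then there is a Borel function $u$ with $|u|\lesssim\delta$ such that $E_I(p+um)=1$ almost everywhere for all $I\in\I$.
\end{prop}

\begin{prop}\label{conc}
Let $X=\sum_vX_v$ be a finite sum of independent random nonnegative continuous functions on $\T^k$. Suppose that $[\EE X]\le B$, and that almost surely $[X_v]\le b$ for all $v$ and $X$ is $\Lambda$-Lipschitz, where $B,\Lambda\ge1$. Then, for $0<\delta\le1$,
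\[
\mathbb{P}\big(\|X-\EE X\|_*>\delta\big)\lesssim(\Lambda/\delta)^n\exp\Big(-\frac{\delta^2}{11bB}\Big).
\]
\end{prop}

We work with the scales
\[
\delta_j=2^{-j^2/4},\quad b_j=2^{-j^2},\quad d_j=2^{-j^3},\quad\eta_j=2^{-j^4},\quad N_j=\frac1{\eta_jd_j}.
\]
Note that $N_j$ is an integer and that $N_j\eta_{j+1}\le d_j\le\delta_j$.

\begin{defn}
Two points of $\supp\mu$ lie in the same \emph{$i$-cluster} of $\mu$ if they are joined by a finite chain in $\supp\mu$ with steps shorter than $d_i$. The measure $\mu$ is \emph{$j$-admissible} if $[\mu|_P]\le b_i$ for every $i\ge j$ and every $i$-cluster $P$.
\end{defn}

There are finitely many $i$-clusters. They are compact and at distance at least $d_i$ from one another. A finite sum of $j$-admissible measures whose supports are at distance at least $d_j$ from one another is again $j$-admissible.

\begin{prop}\label{piece}
Let $\tau$ satisfy \eqref{frost} with $s>n$, put $t=(s-n)/2$, and let $U\subseteq\T^k$ be open with $\tau(U)>0$. There are a closed ball $\overline B(x,r)\subseteq U$ with $0<r<1/4$ and a function $\Gamma\colon SO(k)\to[1,\infty]$, whose integral is bounded in terms of $k,n,s$ only, with the following property.

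Suppose that $\Gamma(\omega)<\infty$, that $0<\varrho<1/4$, and that $j$ is large in terms of $k$. Then the image of $\supp\tau\cap\overline B(x,r)$ under $y\mapsto(\varrho/r)\,\omega(y-x)$ carries a probability measure $\nu$ such that
\[
[\nu]\le\Gamma(\omega)\varrho^{-n},\qquad[\nu|_P]\le\Gamma(\omega)\varrho^{-n-t}d_i^{t/2}
\]
for every $i\ge j$ and every $i$-cluster $P$ of $\nu$.
\end{prop}

Since $d_i^{t/2}/b_i\to0$ for every $t>0$, all sufficiently small multiples of this $\nu$ are $j$-admissible.

\subsection{Supports of $n$-Latin copulas}

In this subsection, $K\subseteq\T^k$ is a nonempty compact set of local dimension greater than $n$.

Fix smooth functions $\varphi_0=1,\varphi_1,\varphi_2,\ldots\colon\T^k\to[0,1]$ whose span is dense in $C(\T^k)$ and such that the sets $\{\varphi_a>0\}$ form a base of the topology. By inserting copies of $\varphi_0$, we may assume $|\nabla\varphi_a|\le a$.

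Fix a smooth probability density $\kappa$ supported in the unit ball, and put $\kappa_j=\eta_j^{-k}\kappa(\cdot/\eta_j)$. The function $|\nabla\kappa|$ is dominated by a constant times a finite sum of translates of $\kappa$. So for every finite measure $\mu$,
\begin{equation}\label{grad}
[\nabla(\mu*\kappa_j)]\lesssim\eta_j^{-1}[\mu*\kappa_j].
\end{equation}

\begin{defn}
A \emph{$j$-stage} consists of a diffeomorphism $\Phi_j$ of $\T^k$, a $j$-admissible measure $\mu_j$ with $\supp\mu_j\subseteq\Phi_j(K)$, and a Borel function $w_j\colon\T^k\to[2^{-j},2^j]$. We write
\[
m_j=\mu_j*\kappa_j,\qquad p_j=(w_j\mu_j)*\kappa_j,
\]
and we require that $\|E_Ip_j-1\|_\infty\le\delta_j$ for all $I\in\I$.
\end{defn}

The densities $p_j$ will converge weakly to the copula measure. The densities $m_j$ are used to correct their marginals. The first lemma spreads pieces of $K$ over the torus.

\begin{lemma}\label{first}
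Let $q>0$ be a smooth function with $E_Iq=1$ for all $I\in\I$. For every sufficiently large $j$, there is a $j$-stage such that $\|m_j-1\|_*\le\delta_j$ and $\|\varphi_a(p_j-q)\|_*\le\delta_j$ for all $a\le j$.
\end{lemma}

\begin{proof}
Take $s>n$ and a nonzero measure $\tau$ on $K$ satisfying \eqref{frost}. In this proof, constants may also depend on $s$ and $q$. Put $\ell=b_j^{n+1}$, $\varrho=\ell b_j$ and $\gamma=2^{-5^k}$. Let $v$ run over the grid $\ell\mathbb{Z}^k/\mathbb{Z}^k$.

As $\tau$ has no atoms, there are disjoint open sets $U_v$ of positive measure. Apply Proposition \ref{piece} to each of them, with a rotation for which $\Gamma\lesssim1$, and multiply the resulting measure by $\ell^k/\gamma$. We obtain disjoint closed balls $B_v$, orientation-preserving similarities $S_v\colon B_v\to\overline B(0,\varrho)$, and measures $\nu_v$ on $S_v(K\cap B_v)$ of mass $\ell^k/\gamma$. Since $\ell^k\varrho^{-n}\le b_j$, we have $[\nu_v]\lesssim b_j$. For large $j$ each $\nu_v$ is $j$-admissible, because $\varrho^{-t}d_i^{t/2}/b_i\to0$ uniformly in $i\ge j$.

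Toss a fair coin at each grid point. Call $v$ \emph{selected} if it is the only point showing heads within sup-distance $2\ell$ of $v$. This has probability $\gamma$. Independently for each $v$, let $z_v$ be $v$ plus the sum of two independent uniform vectors in $[0,\ell]^k$. Let $\mu_j$ be the sum, over the selected $v$, of the translates of $\nu_v$ by $z_v$. Put $w_j=q$, which takes values in $[2^{-j},2^j]$ for large $j$.

The selected points $z_v$ are at least $\ell$ apart and $\ell-2\varrho\ge d_j$, so $\mu_j$ is $j$-admissible. The corresponding maps $z_v+S_v$ are orientation-preserving embeddings of disjoint closed balls, with disjoint images. Since $\T^k$ is connected and $k\ge2$, the disc theorem \cite[Chapter 8, \S3]{Hirsch} extends them to a diffeomorphism $\Phi_j$ of $\T^k$. Then $\supp\mu_j\subseteq\Phi_j(K)$.

The densities of the $z_v$, multiplied by $\ell^k$, form a partition of unity with bounded overlap and Lipschitz constants $O(1/\ell)$. Hence $\EE\mu_j$ has density $1+O(\varrho/\ell)=1+O(b_j)$. It follows that $\EE m_j=1+O(b_j)$ and $\EE p_j=q+O(b_j)$ uniformly.

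Split the grid into its $8^k$ classes modulo $8\ell$. Within a class, the contributions of the points $v$ to $m_j$, or to $\varphi_ap_j$, are independent. Apply Proposition \ref{conc} to each class and each of these $j+2$ functions, with $b\lesssim b_j$, $B\lesssim1$, $\Lambda=\eta_j^{-k-2}$ and $\delta=8^{-k}\delta_j/2$. As $\delta_j^2/b_j=2^{j^2/2}$, the total probability of failure tends to $0$. So some outcome satisfies the stated inequalities. The case $a=0$ and \eqref{norms} show that it is a $j$-stage.
\end{proof}

Fix a sequence of pairs $(I_j,a_j)$ with $I_j\in\I$ and $0\le a_j\le j$, in which every pair $(I,a)$ occurs infinitely often. Given a $j$-stage, define
\[
g_j=\frac13\Big(\varphi_{a_j}-\frac{E_{I_j}(\varphi_{a_j}p_j)}{E_{I_j}p_j}\Big)p_j,\qquad
c_j(x)=\cos\Big(2\pi N_j\sum_{l\in I_j}x_l\Big).
\]
Adding $g_jc_j$ to $p_j$ will make $\varphi_{a_j}$ more predictable from $x_{I_j}$. We have $|g_j|\le p_j/3$ and $E_{I_j}(g_jc_j)=0$. Also $\|\nabla E_If\|_\infty\le[\nabla f]$ for smooth $f$. So \eqref{grad} gives, for large $j$ and $a\le j$,
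\begin{equation}\label{smooth}
[\nabla(\varphi_ap_j)]+[\nabla(\varphi_ag_j)]\lesssim\eta_j^{-1}.
\end{equation}
If $J\in\I$ and $J\ne I_j$, integration by parts in a coordinate from $I_j\setminus J$ gives
\begin{equation}\label{osc}
\|E_J(\varphi_ag_jc_j)\|_\infty\lesssim(N_j\eta_j)^{-1}=d_j.
\end{equation}

\begin{lemma}\label{next}
Let $j$ be large in terms of $k$ and $n$. Given a $j$-stage with $\|m_j-1\|_*\le\varepsilon_*/2$, there is a $(j+1)$-stage with the following properties.
\begin{enumerate}
\item $\Phi_{j+1}=T_j\circ R_j\circ\Phi_j$, where $\|R_j-\id\|_{C^j}\le\eta_j$ and, for each $r\ge0$, $\|T_j-\id\|_{C^r}\lesssim\eta_jd_j^{-r}$ with a constant that also depends on $r$.
\item $\|m_{j+1}-1\|_*\le\|m_j-1\|_*+2\delta_j$.
\item $\mu_{j+1}\ge(T_j)_*\mu_j$, and every point of $\Phi_j(K)$ is within $5d_j$ of $\supp\mu_{j+1}$.
\item $\|\varphi_a(p_{j+1}-p_j-g_jc_j)\|_*\lesssim\delta_j$ for all $a\le j$.
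\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: adding new pieces.} Let $Y$ be a maximal $3d_j$-separated subset of
\[
\{y\in\Phi_j(K)\colon\dist(y,\supp\mu_j)\ge3d_j\}.
\]
For $y\in Y$, the set $\Phi_j(K)\cap B(y,d_j)$ has dimension greater than $n$. Apply Frostman's lemma to it, with an exponent $s>n$ that may depend on $y$. Then apply Proposition \ref{piece} with $U=B(y,d_j)$ and $\varrho=r$.

Since $\Gamma$ is finite almost everywhere, we may take $\omega$ as close to the identity as we please. With a cutoff function, the rotation of $\overline B(x,r)$ about $x$ by $\omega$ extends to a diffeomorphism that is the identity outside $U$ and is within $\eta_j$ of the identity in $C^j$. Let $R_j$ be the product of these disjointly supported diffeomorphisms. It fixes $\supp\mu_j$ pointwise.

Each set $R_j(\Phi_j(K))\cap B(y,d_j)$ now carries a nonzero $j$-admissible measure. Scale these measures so that their sum $\nu$ has $[\nu]\le\delta_j$. The measure $\mu'=\mu_j+\nu$ is $j$-admissible and is supported in $R_j(\Phi_j(K))$. Every point of $\Phi_j(K)$ is within $4d_j$ of its support. The function $m'=\mu'*\kappa_j$ satisfies
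\[
\|m'-1\|_*\le\|m_j-1\|_*+\delta_j\le\varepsilon_*.
\]

\emph{Step 2: correcting the marginals.} Put $p=p_j+g_jc_j+\nu*\kappa_j$. Then
\[
\tfrac23\,2^{-j}m'\le p\le\tfrac43\,2^jm',
\]
and $\|E_Ip-1\|_\infty\lesssim\delta_j$ for all $I\in\I$, by \eqref{osc}. Proposition \ref{correct} gives $u$ with $|u|\lesssim\delta_j$ such that $q_j=p+um'$ has $E_Iq_j=1$ for all $I\in\I$. Since $\delta_j=o(2^{-j})$, we can write $q_j=w_{j+1}m'$ with a Borel function $w_{j+1}\colon\T^k\to[2^{-j-1},2^{j+1}]$. Moreover $[m']\le2$, so
\begin{equation}\label{qj}
[q_j-p_j-g_jc_j]\lesssim\delta_j.
\end{equation}

\emph{Step 3: translating the clusters.} For the $j$-clusters $P$ of $\mu'$, choose independent random vectors $z_P$ with density $\kappa_j$. Let $\chi_P$ be smooth functions with disjoint supports, equal to $1$ on $P$, whose derivatives of order $r$ are $O(d_j^{-r})$ for each $r$. They are obtained by mollifying the indicators of the $d_j/4$-neighborhoods of the clusters. Put
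\[
T_j=\id+\sum_P\chi_Pz_P,\qquad\mu_{j+1}=(T_j)_*\mu'.
\]
For large $j$ the map $T_j$ is a diffeomorphism, and (1) and (3) hold. Each $j$-cluster moves rigidly and $d_j-2\eta_j\ge d_{j+1}$. So for $i>j$, the $i$-clusters of $\mu_{j+1}$ are translates of those of $\mu'$. Hence $\mu_{j+1}$ is $(j+1)$-admissible.

We have $\EE\mu_{j+1}=m'\lambda$, and therefore
\[
\EE m_{j+1}=m'*\kappa_{j+1},\qquad\EE p_{j+1}=q_j*\kappa_{j+1}.
\]
The functions $m_{j+1}$ and $\varphi_ap_{j+1}$, $a\le j$, are sums of independent contributions from the clusters $P$. Proposition \ref{conc} applies with $b=2^{j+1}b_j$, $B=2$, $\Lambda=\eta_{j+1}^{-k-2}$ and $\delta=\delta_{j+1}$. The total probability of failure is at most $2^{O(j^4)}\exp(-2^{j^2/3})<1$. So we can fix the $z_P$ in such a way that
\begin{equation}\label{sample}
\|m_{j+1}-m'*\kappa_{j+1}\|_*\le\delta_{j+1},\qquad
\|\varphi_a(p_{j+1}-q_j*\kappa_{j+1})\|_*\le\delta_{j+1}
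\end{equation}
for all $a\le j$. The first inequality gives (2). The second, with $a=0$, shows that we have a $(j+1)$-stage, because $E_I(q_j*\kappa_{j+1})=1$.

Finally, $f=p_j+g_jc_j$ has $[\nabla f]\lesssim N_j$ by \eqref{smooth}. Thus $[f*\kappa_{j+1}-f]\lesssim N_j\eta_{j+1}\le\delta_j$. Together with \eqref{qj} and \eqref{sample}, this proves (4).
\end{proof}

\begin{thm}\label{main}
Let $1\le n<k$, and let $K\subseteq\T^k$ be a nonempty compact set of local dimension greater than $n$. Then there are a $C^\infty$ diffeomorphism $\Phi$ of $\T^k$ and an $n$-Latin $k$-copula $C$ such that
\[
\supp C=\Phi(K).
\]
Moreover, the copulas that arise in this way from $K$ are uniformly dense in the set of $n$-independent $k$-copulas.
\end{thm}

\begin{proof}
Take $q$ as in Lemma \ref{first}, for instance $q=1$, and a $j_0$-stage given by that lemma. If $j_0$ is large, then $\delta_{j_0}+2\sum_{j\ge j_0}\delta_j\le\varepsilon_*/2$. So Lemma \ref{next} can be applied repeatedly, and it gives $j$-stages for all $j\ge j_0$.

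\emph{The diffeomorphism.} For each $r$, the $C^r$ distances of the maps $R_j$ and $T_j$ from the identity are summable. If $S$ is one of these maps, then $D^r(S\circ\Psi)$ is $(DS\circ\Psi)D^r\Psi$ plus terms that are products of a derivative of $S$ of order at least $2$ and derivatives of $\Psi$ of order less than $r$. Induction on $r$ shows that $(\Phi_j)$ is bounded, and then Cauchy, in every $C^r$. Let $\Phi$ be its limit. Each $S$ multiplies distances by at least $1-\|DS-\id\|_\infty$, and the product of these factors is positive. Thus $\Phi$ is a smooth bi-Lipschitz map of $\T^k$ into itself, hence a diffeomorphism.

\emph{The measure.} Fix $a$ and $J\in\I$, and consider indices $j\ge\max(a,j_0)$. Put
\[
h_j=E_J(\varphi_ap_j),\qquad
\beta_j=\begin{cases}E_J(\varphi_ag_j)&\text{if }I_j=J,\\0&\text{otherwise.}\end{cases}
\]
These functions are $O(1)$, and their gradients are $O(\eta_j^{-1})$ by \eqref{smooth}. Lemma \ref{next}(4) and \eqref{osc} give
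\begin{equation}\label{incr}
\|h_{j+1}-h_j-\beta_jc_j\|_\infty\lesssim\delta_j.
\end{equation}
Integration by parts shows that $\int\beta_jc_j$ and $\int h_i\beta_jc_j$ are $O(d_j)$ whenever $\max(a,j_0)\le i\le j$. Consequently,
\begin{equation}\label{orth}
\Big|\int(h_{j+1}-h_j)\Big|\lesssim\delta_j,\qquad\Big|\int h_i(h_{j+1}-h_j)\Big|\lesssim\delta_j.
\end{equation}
By the first estimate, $\int\varphi_ap_j$ converges for every $a$. Hence $p_j\lambda$ converges weakly to a measure $\sigma$, and
\begin{equation}\label{rate}
\Big|\int\varphi_a\,d\sigma-\int\varphi_ap_j\Big|\lesssim\delta_j\qquad(j\ge\max(a,j_0)).
\end{equation}
Since $E_Ip_j\to1$ uniformly for all $I\in\I$, we have $\sigma=V_C$ for an $n$-independent copula $C$.

\emph{The support.} The support of $p_j$ lies within $\eta_j$ of $\Phi_j(K)$, so $\supp\sigma\subseteq\Phi(K)$. Conversely, let $y\in\Phi(K)$ and $\varphi_a(y)>0$. Choose $i$ so large that $\varphi_a$ has a positive lower bound on $B(y,7d_i)$. The point $y$ is within $O(\eta_i)$ of $\Phi_i(K)$. By Lemma \ref{next}(3), the ball $B(y,6d_i)$ therefore has positive $\mu_{i+1}$-measure. This mass moves by only $O(\eta_i)$ in all later stages together. As $w_j\ge2^{-j}$, there is $c>0$ with $\int\varphi_ap_j\ge c\,2^{-j}$ for all $j>i$. Since $\delta_j=o(2^{-j})$, \eqref{rate} gives $\int\varphi_a\,d\sigma>0$. The sets $\{\varphi_a>0\}$ form a base, so $y\in\supp\sigma$.

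\emph{Complete dependence.} Fix $a$ and $J$ again, and let $h(x_J)$ be the conditional expectation of $\varphi_a$ given $x_J$ under $\sigma$. The bounded sequence $h_j$ converges to $h$ weakly in $L^2$. Summing the second estimate in \eqref{orth} over $j\ge i$ gives $\int h_i(h-h_i)\to0$. Therefore
\[
\|h-h_i\|_2^2=\int h(h-h_i)-\int h_i(h-h_i)\longrightarrow0.
\]
By \eqref{incr}, $\|\beta_jc_j\|_2\to0$. Since $2c_j^2-1$ is a cosine of twice the frequency of $c_j$, another integration by parts gives
\[
\int\beta_j=2\int\beta_jc_j^2+O(d_j)\longrightarrow0.
\]
On the other hand, along the infinitely many $j$ with $(I_j,a_j)=(J,a)$,
\[
3\int\beta_j=\int\varphi_a^2p_j-\int\frac{h_j^2}{E_Jp_j}
\longrightarrow\int\varphi_a^2\,d\sigma-\int h^2=\int\big(\varphi_a(x)-h(x_J)\big)^2d\sigma.
\]
So every $\varphi_a$ is $\sigma$-almost surely a Borel function of $x_J$. The map $x\mapsto(\varphi_a(x))_{a\ge0}$ is a topological embedding, so $x$ itself is almost surely a Borel function of $x_J$. Hence $C$ is $n$-Latin.

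\emph{Density.} By Lemma \ref{first} and \eqref{rate}, $\sigma\to q\lambda$ weakly as $j_0\to\infty$. The measure of any $n$-independent copula is a weak limit of such measures $q\lambda$, as one sees by convolving it with smooth positive kernels. Weak convergence of copula measures on $\T^k$ implies uniform convergence of the copulas, because boxes have null boundaries and copulas are equicontinuous.
\end{proof}

\subsection{Consequences and examples}

Call two subsets of $\T^k$ \emph{smoothly equivalent} if a diffeomorphism of $\T^k$ carries one onto the other.

\begin{cor}\label{equiv}
Let $K\subseteq\T^k$ be a nonempty compact set with no portion of Hausdorff dimension exactly $n$. The following are equivalent.
\begin{enumerate}
\item $K$ is smoothly equivalent to the support of an $n$-Latin copula.
\item $K$ is smoothly equivalent to the support of an $n$-independent copula.
\item $K$ is smoothly equivalent to an $n$-essentially closed set.
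\item $K$ has local dimension at least $n$.
\end{enumerate}
\end{cor}

\begin{proof}
Each condition implies the next by Section 2.2, since diffeomorphisms preserve dimension. By the hypothesis on $K$ and Theorem \ref{main}, (4) implies (1).
\end{proof}

\begin{cor}
A compact set $K\subseteq\T^k$ is carried by a homeomorphism of $\T^k$ onto the support of an $n$-Latin copula if and only if it is nonempty and has no isolated points.
\end{cor}

\begin{proof}
An isolated point of a support would be an atom, so the condition is necessary. Conversely, such a $K$ is the support of an atomless probability measure $\tau$. By the Oxtoby--Ulam theorem \cite{AP,OU}, every atomless probability measure of full support on $\T^k$ is carried to $\lambda$ by a homeomorphism. Apply this to $(\lambda+\tau)/2$. Every portion of the image of $K$ has positive volume, so Theorem \ref{main} applies to that image.
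\end{proof}

\begin{cor}
Every $s\in[n,k]$ is the Hausdorff dimension of the support of an $n$-Latin $k$-copula.
\end{cor}

\begin{proof}
For $s>n$, apply Theorem \ref{main} to a self-similar set of dimension $s$. For $s=n$, we use Reed--Solomon codes in the digit construction of \cite[Theorem 4.3]{DFT}. Take a prime $N\ge k$ and independent uniformly random polynomials $P_1,P_2,\dots$ of degree less than $n$ over $\mathbb{Z}/N\mathbb{Z}$. Let the $l$-th variable have base-$N$ digits $P_1(l),P_2(l),\dots$. By interpolation, the resulting copula is $n$-Latin. For every $i$, its support is covered by $N^{ni}$ cubes of side $N^{-i}$, so it has dimension $n$.
\end{proof}

\begin{cor}
Let $A\subseteq\R^k$ be a Borel set of Hausdorff dimension greater than $n$. Then some $C^\infty$ submersion $\R^k\to\T^n$ maps $A$ onto $\T^n$, and some $C^\infty$ map $\R^k\to\R^n$ maps $A$ onto $[0,1]^n$.
\end{cor}

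\begin{proof}
The set $A$ contains the compact support of a nonzero measure satisfying \eqref{frost} with $s>n$. The image $K$ of this support in $\T^k$ has local dimension greater than $n$. With $\Phi$ from Theorem \ref{main}, we have $\pi_I(\Phi(K))=\T^n$. For the second claim, compose with $(1+\cos2\pi y)/2$ in each coordinate.
\end{proof}

\begin{ex}
The von Koch snowflake curve, placed in $\T^2$, has local dimension $\log4/\log3>1$. So it is smoothly equivalent to the support of an extreme doubly stochastic measure. The Menger sponge, placed in $\T^3$, has local dimension $\log20/\log3>2$. So it is smoothly equivalent to the support of three pairwise independent uniform variables, each a function of the other two.
\end{ex}

\begin{ex}
The strict inequality in Theorem \ref{main} cannot be relaxed, even for essentially closed sets. Let $F\subseteq\T$ be a Cantor set whose portions have positive measure, and let $K=F^n\times\{0\}^{k-n}$. Then $K$ is $n$-essentially closed and its portions have dimension $n$.

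For any $C^1$ map $\Psi\colon\T^n\to\T^n$, the set $\Psi(F^n)$ is meager. Indeed, the critical values form a compact null set, and near a regular point $\Psi$ preserves nowhere density. Hence $\pi_I(\Phi(K))\ne\T^n$ for every diffeomorphism $\Phi$, and $\Phi(K)$ carries no $n$-independent copula.
\end{ex}

\begin{ex}
For $n\ge2$, the identification of opposite faces cannot be omitted. The support in $[0,1]^k$ of an $n$-independent copula contains a point with $x_1=x_2=0$. A smoothly bounded closed domain inside the cube contains no such point. So no diffeomorphism of $\R^k$ carries a closed ball onto such a support.
\end{ex}

\section{Proofs of the auxiliary propositions}

\begin{proof}[Proof of Proposition \ref{correct}]
Put $\varepsilon=\|m-1\|_*$ and assume $\varepsilon\le2^{-k-1}$. Call a bounded Borel function \emph{short} if it depends on at most $n$ coordinates, and let $\mathcal V$ be the span of the short functions. The index sets $A,L,L'$ below have at most $n$ elements. Let $D_l$ integrate out the coordinate $x_l$. Each $f\in\mathcal V$ has the orthogonal Hoeffding decomposition
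\[
f=\sum_Af_A,\qquad f_A=\prod_{l\in A}(1-D_l)\prod_{l\notin A}D_l\,f,
\]
where $f_A$ depends only on $x_A$. For $g\in\mathcal V$ we have
\[
\Big|\int g^2(m-1)\Big|\le\varepsilon\Big(\sum_A\|g_A\|_2\Big)^2\le2^k\varepsilon\int g^2,
\]
and therefore
\begin{equation}\label{two}
\int g^2\le2\int g^2m.
\end{equation}
For short functions $g,h\ge0$,
\begin{equation}\label{min}
\int gm\le2\int g,\qquad\int\min(g,h)\,m\le\int\min(g,h)+\varepsilon\int(g+h).
\end{equation}
The first inequality follows from \eqref{norms}. For the second, apply the definition of $\|\cdot\|_*$ to the indicators of $\{g>z\}$ and $\{h>z\}$, and integrate over $z>0$.

We claim that, if $\varepsilon$ is small enough,
\begin{equation}\label{lone}
\sum_A\|f_A\|_1\lesssim\int|f|\,m\qquad(f\in\mathcal V).
\end{equation}
This implies the proposition. Indeed, it gives
\[
\Big|\int f(1-p)\Big|\le\delta\sum_A\|f_A\|_1\lesssim\delta\int|f|\,m.
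\]
By the Hahn--Banach theorem in $L^1(m\lambda)$, there is $u$ with $|u|\lesssim\delta$ and $\int f(1-p)=\int fum$ for all $f\in\mathcal V$, as required.

To prove \eqref{lone}, normalize so that $\sum_A\|f_A\|_1=1$, and put
\[
\theta=\varepsilon+\int|f|\,m,\qquad F_L=\sum_{A\supseteq L}E_L|f_A|.
\]
Then $F_\emptyset=1$, $|f_L|\le F_L$, $\|F_L\|_1\le1$ and $E_LF_{L'}\le F_{L\cap L'}$. We show, by descending induction on $r=n,\dots,0,-1$, that there are constants $M_r\ge1$, depending only on $k$ and $n$, such that
\begin{equation}\label{ind}
\Big\|\Big(F_A-M_r\sum_{L\subseteq A,\ |L|\le r}F_L\Big)^+\Big\|_1\lesssim\theta\qquad\text{for all }A.
\end{equation}
This is trivial for $r=n$, with $M_n=1$. For $r=-1$ and $A=\emptyset$ it reads $1\lesssim\theta$, which gives \eqref{lone} once $\varepsilon$ is small.

Assume \eqref{ind} for some $r\ge0$, and fix $L$ with $|L|=r$. Let $M\ge1$ be a parameter. Implied constants will not depend on $M$ until it is chosen. Put
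\[
G=\Big\{F_L>M\sum_{L'\subsetneq L}F_{L'}\Big\},\qquad F=\one_GF_L,\qquad\alpha=\|F\|_1,\qquad\zeta=\theta+\frac\alpha M.
\]
We shall prove that $\alpha\lesssim\zeta$. The set $G$ depends only on $x_L$, so
\begin{equation}\label{off}
\int_GF_{L'}\le\int_GF_{L\cap L'}\le\frac\alpha M\qquad\text{whenever }L'\not\supseteq L.
\end{equation}

For $A\supseteq L$, let $\tilde f_A$ be $f_A$ truncated to the interval $[-M_rF,M_rF]$. It depends only on $x_A$ and vanishes off $G$. The error of truncation is the short function
\[
e_A=|\one_Gf_A-\tilde f_A|=\one_G(|f_A|-M_rF_L)^+.
\]
No set $L'\ne L$ with $|L'|\le r$ contains $L$. Hence \eqref{ind} and \eqref{off} give $\|e_A\|_1\lesssim\zeta$. Put $g=\sum_{A\supseteq L}\tilde f_A$, so that $|g|\le2^kM_rF$.

We first bound $g$ from below. For $A\supseteq L$, the operator
\[
\prod_{l\in A\setminus L}(1-D_l)\prod_{l\notin A}D_l
\]
has norm at most $2^k$ on $L^1$, and it maps $\one_G\sum_{A'\supseteq L}f_{A'}$ to $\one_Gf_A$. Therefore
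\begin{equation}\label{lower}
\alpha=\sum_{A\supseteq L}\|\one_Gf_A\|_1\le4^k\Big\|\one_G\sum_{A\supseteq L}f_A\Big\|_1\lesssim\|g\|_1+\zeta.
\end{equation}

We next bound $g$ from above. Pointwise,
\[
|g|\le|f|+\sum_{A\supseteq L}e_A+\sum_{A\not\supseteq L}\min\big(|f_A|,\,2^kM_rF\big).
\]
Each minimum is at most $\one_GF_A$. So \eqref{min} and \eqref{off} give $\int|g|\,m\lesssim\zeta$. The function $g/\sqrt F$, taken to be $0$ off $G$, belongs to $\mathcal V$. By the Cauchy--Schwarz inequality and \eqref{two},
\[
\|g\|_1^2\le\alpha\int_G\frac{g^2}F\le2\alpha\int_G\frac{g^2}F\,m\lesssim\alpha\int|g|\,m\lesssim\alpha\zeta.
\]

With \eqref{lower}, this gives $\alpha\lesssim\sqrt{\alpha\zeta}+\zeta$, and so $\alpha\lesssim\theta+\alpha/M$. Choosing $M$ large in terms of $k$ and $n$, we obtain $\|F\|_1\lesssim\theta$. Now $F_L\le F+M\sum_{L'\subsetneq L}F_{L'}$. Substituting this in \eqref{ind}, for each $L$ of size $r$, proves \eqref{ind} for $r-1$ with $M_{r-1}=M_r(1+2^kM)$.
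\end{proof}

\begin{proof}[Proof of Proposition \ref{conc}]
Divide $\T$ into $N=\lceil4\sqrt k\,\Lambda/\delta\rceil$ equal arcs, and each torus into the corresponding cells. Replacing $X-\EE X$ by its averages over cells changes it by at most $\delta/2$ at every point.

Fix $I,J\in\I$. For a function $f$, let $W(f)$ be the $N^n\times N^n$ matrix with entries
\[
W(f)_{Q,Q'}=N^n\int_{\pi_I^{-1}(Q)\cap\pi_J^{-1}(Q')}f,
\]
where $Q$ and $Q'$ are cells of $\T^n$. It depends only on the cell averages of $f$. It is block diagonal, with one block for each cell in the coordinates $I\cap J$.

Suppose that $f$ is constant on cells, and fix $x_{I\cap J}$. The integral of $g(x_I)h(x_J)f(x)$ over the other coordinates depends only on the cell averages of $g$ in $x_{I\setminus J}$ and of $h$ in $x_{J\setminus I}$. In the orthonormal bases of normalized indicators, its matrix is a block of $W(f)$. Integrating over $x_{I\cap J}$, we get
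\[
\Big|\int g(x_I)h(x_J)f(x)\Big|\le\|W(f)\|\,\|g\|_2\|h\|_2,
\]
where $\|W(f)\|$ is the operator norm. So it suffices to bound the probability that $\|W(X)-\EE W(X)\|>\delta/2$.

The matrices $W_v=W(X_v)$ are independent and have nonnegative entries. Their row and column sums are at most $b$, so $\|W_v\|\le b$. The row and column sums of $\sum_v\EE W_v$ are at most $B$. Hence the symmetric matrices $\sum_v\EE W_vW_v^{\mathsf T}$ and $\sum_v\EE W_v^{\mathsf T}W_v$ have row sums, and therefore norms, at most $bB$. Centering the $W_v$ only decreases these two matrices in the semidefinite order.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $Z_v$ be independent centered $d\times d$ matrices with $\|Z_v\|\le R$, and suppose that $\sum\EE Z_vZ_v^{\mathsf T}$ and $\sum\EE Z_v^{\mathsf T}Z_v$ have norms at most $\varsigma$. Then
\[
\mathbb{P}\Big(\Big\|\sum_vZ_v\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2/2}{\varsigma+Rz/3}\Big).
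\]
Take $Z_v=W_v-\EE W_v$, $d=N^n$, $R=2b$, $\varsigma=bB$ and $z=\delta/2$, and sum over the pairs $I,J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{piece}]
Constants may depend on $s$ here. Choose a closed ball of positive $\tau$-measure and radius less than $1/12$ whose concentric triple lies in $U$. Among its compact subsets $H$ of positive diameter, choose one for which $\tau(H)/(\diam H)^s$ is at least half the supremum. Let $x\in H$ and $r=\diam H$. Then $H\subseteq\overline B(x,r)\subseteq U$.

Let $\tau'$ be the image of $\tau|_H/\tau(H)$ under $y\mapsto(y-x)/r$. It is a probability measure on the closed unit ball. By the choice of $H$, it satisfies $\tau'(Q)\le2(\diam Q)^s$ for all Borel sets $Q$.

For $\omega\in SO(k)$, $I\in\I$ and $l\ge0$, define
\[
Z_{I,l}(\omega,y)=\liminf_{N\to\infty}N^n\,\tau'\big\{z\colon|z-y|\le2^{1-l},\ |\pi_I\omega(z-y)|\le1/N\big\}.
\]
For a fixed vector $v\ne0$, the rotations with $|\pi_I\omega v|\le1/N$ have Haar measure $O(N^{-n}|v|^{-n})$. By Fatou's lemma,
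\[
\int Z_{I,l}(\omega,y)\,d\omega\lesssim\int_{|z-y|\le2^{1-l}}|z-y|^{-n}\,d\tau'(z)\lesssim2^{-2lt}.
\]
Put $Z=\sum_{I,l}2^{lt}Z_{I,l}$ and $\Gamma_0(\omega)=1+\int Z(\omega,y)\,d\tau'(y)$. Then $\int\Gamma_0\,d\omega\lesssim1$.

Suppose that $\Gamma_0(\omega)<\infty$. Choose a compact set $H'\subseteq\supp\tau'$ with $\tau'(H')\ge1/2$ on which $Z(\omega,\cdot)\le4\Gamma_0(\omega)$. Let $Q\subseteq H'$ be compact with $\diam Q\le2^{1-l}$. At every point of $\pi_I\omega(Q)$, the lower derivative of $(\pi_I\omega)_*(\tau'|_Q)$ with respect to Lebesgue measure is $O(\Gamma_0(\omega)2^{-lt})$. By the differentiation theorem \cite[Lemma 2.13]{Mattila}, this measure has a density obeying the same bound.

Let $\nu_0$ be the image of $\tau'|_{H'}$ under $y\mapsto\varrho\,\omega y$. After scaling, we have shown that
\begin{equation}\label{diam}
[\nu_0|_Q]\lesssim\Gamma_0(\omega)\,\varrho^{-n}(\diam Q/\varrho)^t\qquad\text{for all compact }Q.
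\end{equation}

It remains to make the clusters small. For each $i\ge j$, take a cubical grid of mesh $\sqrt{d_i}$. By averaging over translates, we can place it so that the open $d_i$-neighborhood of its walls contains at most a fraction $2k\sqrt{d_i}$ of the mass of $\nu_0$. For $j$ large in terms of $k$, these fractions sum to at most $1/2$. Delete all the neighborhoods, and normalize what remains to a probability measure $\nu$.

Then $\nu\le4\nu_0$. Each $i$-cluster of $\nu$ lies in a single cell of the $i$-th grid, so it has diameter at most $\sqrt{kd_i}$. Both estimates now follow from \eqref{diam}, with $\Gamma$ a constant multiple of $\Gamma_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} S.~Alpern, V.S.~Prasad, Typical Dynamics of Volume Preserving Homeomorphisms, Cambridge University Press, 2000.

\bibitem{CW} B.~C\^ot\'e, R.~Wang, The upper copula capacity, arXiv:2611.25237 (2026).

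\bibitem{DFT} N.P.~Dietrich, J.~Fern\'andez S\'anchez, W.~Trutschnig, On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results, arXiv:2604.08505 (2026).

\bibitem{EK} S.~Evra, T.~Kaufman, Bounded degree cosystolic expanders of every dimension, in: Proc. 48th ACM Symposium on Theory of Computing, 2016, pp.~36--48.

\bibitem{FNR} G.A.~Fredricks, R.B.~Nelsen, J.A.~Rodr\'iguez-Lallena, Copulas with fractal supports, Insurance Math. Econom. 37 (2005) 42--48.

\bibitem{HW} K.~Hestir, S.C.~Williams, Supports of doubly stochastic measures, Bernoulli 1 (1995) 217--243.

\bibitem{Hirsch} M.W.~Hirsch, Differential Topology, Springer, 1976.

\bibitem{KMZ} T.~Keleti, A.~M\'ath\'e, O.~Zindulka, Hausdorff dimension of metric spaces and Lipschitz maps onto cubes, Int. Math. Res. Not. (2014) 289--302; arXiv:1203.0686.

\bibitem{Kellerer} H.G.~Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984) 399--432.

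\bibitem{Losert} V.~Losert, Counter-examples to some conjectures about doubly stochastic measures, Pacific J. Math. 99 (1982) 387--397.

\bibitem{Mattila} P.~Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

\bibitem{MS} S.~M\"uller, V.~\v{S}ver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003) 715--742.

\bibitem{OU} J.C.~Oxtoby, S.M.~Ulam, Measure-preserving homeomorphisms and metrical transitivity, Ann. of Math. 42 (1941) 874--920.

\bibitem{RS} P.~Ruankong, S.~Sumetkijakan, Essential closures and supports of multivariate copulas, arXiv:1204.5623 (2012).

\bibitem{SS} T.L.~Seethoff, R.C.~Shiflett, Doubly stochastic measures with prescribed support, Z. Wahrsch. Verw. Gebiete 41 (1978) 283--288.

\bibitem{ShSu} P.~Shmerkin, V.~Suomala, Spatially independent martingales, intersections, and applications, Mem. Amer. Math. Soc. 251 (2018), no.~1195.

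\bibitem{Strassen} V.~Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.

\bibitem{Tropp} J.A.~Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.

\bibitem{TF} W.~Trutschnig, J.~Fern\'andez S\'anchez, Idempotent and multivariate copulas with fractal support, J. Statist. Plann. Inference 142 (2012) 3086--3096.

\end{thebibliography}

\end{document}
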